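# How many uniformly sampled fibers does a Tucker decomposition need without incoherence?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mode-parallel algorithms compute each factor of a Tucker decomposition from fibers drawn uniformly at random, and their error bounds assume low coherence. We ask what the same fibers deliver with no such assumption, if a small fraction of the entries may be given up. For a matrix of rank $r$, a sample of $O(r)$ rows and columns is enough. We prove that for tensors of order three and four the right number is $r^{2-o(1)}$ fibers per mode. For every fixed order $d$, we show that $O(r^{\lceil d/2\rceil})$ fibers per mode, together with a trimmed least-squares core, give a quasi-optimal approximation of an arbitrary tensor on most of its entries. This number does not depend on the mode sizes, the coherence or the conditioning. Conversely, the exponent of $r$ must be at least $\max\{2,(d+2)/4\}$ when $d\ge3$. The lower bounds hold for tensors of exact low rank and for every choice of the core.

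## 1. Introduction

The Tucker format represents a tensor $\mathcal X\in\mathbb R^{n_1\times\cdots\times n_d}$ by a small core $\mathcal S$ and $d$ factor matrices $U_k$. The higher-order SVD (HOSVD) [5] obtains $U_k$ from the matrix of all mode-$k$ fibers. Iannacito, Portaro, Palitta, Arlandini and Brandoni [8] replace this matrix by $s$ uniformly sampled fibers, which they compress with a randomized range-finder [6]. Their algorithm, Sub-R-HOSVD, treats all modes at once and never forms an unfolding.

The error bound in [8] requires a sample size governed by the coherence of the right singular vectors of each unfolding. In the worst case this means all the fibers. Other analyses of uniform sampling for tensors also rely on incoherence; see, e.g., [2, 7, 11]. Some assumption is needed if every entry is to be approximated, since a small sample misses an isolated spike.

For matrices, however, the damage stays local. If $s$ columns of a rank-$r$ matrix are drawn independently, one more random column leaves their span with probability at most $r/(s+1)$, by symmetry. This leave-one-out principle underlies [4], and Kelner et al. [10] complete most rows and columns of any low-rank matrix without incoherence. It is natural to ask the corresponding question about mode-parallel sampling.

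> How many uniformly sampled fibers per mode give Tucker factors that represent *most entries* of *every* low-rank tensor?

Let $s^\star(d,r,\varepsilon)$ be the number of fibers needed for order $d$ and multilinear rank at most $(r,\dots,r)$, when an expected fraction $\varepsilon$ of the entries may be wrong and the best core is allowed. The precise definition is in section 2.2. Each sampled span contains all but an expected fraction $r/(s+1)$ of the fibers of its mode, and the squared errors of the HOSVD are subadditive over the modes. One might therefore expect $s^\star$ to be linear in $r$. This is false as soon as $d=3$. For fixed $\varepsilon\in(0,1)$ and large $r$, we prove
$$
r^2e^{-C\sqrt{\log r}}\le s^\star(d,r,\varepsilon)\le C_\varepsilon r^2\qquad(d=3,4), \tag{1.1}
$$
and, for every fixed $d\ge3$,
$$
c_{d,\varepsilon}\,r^{(d+2)/4}\le s^\star(d,r,\varepsilon)\le C_{d,\varepsilon}\,r^{\lceil d/2\rceil}. \tag{1.2}
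$$
The upper bounds come from an algorithm that keeps the factors of Sub-R-HOSVD and changes only the core. It applies to arbitrary tensors, and for fixed $\varepsilon$ its quasi-optimality constant has the same order as the one obtained in [8] under coherence assumptions.

The closest results we know are in coding theory, where fibers are called axis-parallel lines. A word most of whose lines lie in given codes is close to their tensor product [1, 3, 16]. The constants in those theorems depend on the minimum distance of the codes, which plays the role of incoherence and over which we have no control here.

Several ingredients of our proofs have precedents. Discarding inconsistent slices and extending from the remainder appears in [1, 16], and nearly square unfoldings are used in [12]. Polynomials vanishing on an error set are used in [13]. Our lower-bound examples are related in spirit to those of Valiant [14] and Kalachev [9], which concern robustness and product expansion of codes with large distance.

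The paper is organized as follows. Section 2 fixes the notation and recalls the tools we use. Section 3 presents the algorithm (section 3.1) and its error bounds (section 3.2). Section 4 proves the lower bounds, for order three in section 4.2 and for higher orders in section 4.3. Section 5 lists what remains open.

## 2. Preliminaries

### 2.1. Notation

We write $[n]=\{1,\dots,n\}$ and $N=n_1\cdots n_d$. The tensor obtained by multiplying $\mathcal X$ by $A_k$ in every mode $k$ is $(A_1,\dots,A_d)\mathcal X$. If $C_k=\operatorname{Range}(U_k)$, then $C_1\otimes\cdots\otimes C_d$ is the space of all tensors $(U_1,\dots,U_d)\mathcal S$. For a space $\mathcal C$ of tensors, $\delta(\mathcal X,\mathcal C)$ is the smallest fraction of entries in which $\mathcal X$ differs from an element of $\mathcal C$.

We denote by $\mathcal X^\star$ a best approximation of $\mathcal X$ of multilinear rank at most $(r,\dots,r)$. Its root mean square error is
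$$
\sigma=\|\mathcal X-\mathcal X^\star\|_F/\sqrt N .
$$

### 2.2. Fiber sampling and the randomized range-finder

Let $Y_k\in\mathbb R^{n_k\times s}$ collect $s$ uniformly sampled mode-$k$ fibers. Our theorems hold for sampling with replacement, and also without replacement when each mode has at least $s$ fibers.

We define $s^\star(d,r,\varepsilon)$ as the least $s$ such that, for sampling with replacement,
$$
\mathbb E\,\delta\bigl(\mathcal X,\ \operatorname{Range}(Y_1)\otimes\cdots\otimes\operatorname{Range}(Y_d)\bigr)\le\varepsilon
$$
for every real order-$d$ tensor, of any size, with multilinear rank at most $(r,\dots,r)$.

The factor $U_k$ computed from $Y_k$ has at most $r$ orthonormal columns, all in $\operatorname{Range}(Y_k)$. We require that, conditionally on the sample and for some $\kappa\ge1$,
$$
\mathbb E\,\|(I-U_kU_k^T)Y_k\|_F^2\le\kappa\min_{\operatorname{rank}A\le r}\|Y_k-A\|_F^2. \tag{2.1}
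$$
The truncated SVD gives $\kappa=1$. The Gaussian range-finder followed by truncation, as used in Sub-R-HOSVD, gives $\kappa=1+r/(p-1)$ for an oversampling parameter $p\ge2$ with $r+p\le\min\{n_k,s\}$; see [17, Theorem 2.4].

### 2.3. Two standard inequalities

For orthogonal projectors $P_k$, one has [17, Lemma 2.1]
$$
\|\mathcal Z-(P_1,\dots,P_d)\mathcal Z\|_F^2\le\sum_{k=1}^d\|\mathcal Z\times_k(I-P_k)\|_F^2. \tag{2.2}
$$
If a family $\mathcal A$ of sets has VC dimension $v\ge1$, and $\mathbb P_m$ is the empirical measure of $m$ independent draws from $\mathbb P$, then [15, Theorem 8.3.23]
$$
\mathbb E\sup_{A\in\mathcal A}|\mathbb P_m(A)-\mathbb P(A)|\le C\sqrt{v/m}, \tag{2.3}
$$
with an absolute constant $C$. We apply this to the sets $\{i:f(i)>t\}$, where $f$ ranges over a linear space of dimension at most $r$. These are traces of half-spaces of $\mathbb R^r$, so their VC dimension is at most $r+1$.

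## 3. Tucker approximation on most entries

The usual core $(U_1^T,\dots,U_d^T)\mathcal X$ is not suitable for our purpose. Let $\mathcal X$ be the all-ones tensor with $M\neq0$ added to one entry, so that its multilinear rank is at most two. If the sample misses that entry, all factors span the constant vectors. The usual core then returns the constant $1+M/N$, which is wrong everywhere, although another core is right at all entries but one.

### 3.1. Sub-R-HOSVD with a trimmed core

We fit the core on a small random subtensor, after removing the slices that the factors explain worst. Throughout this section, $d\ge2$ and $h=\lceil d/2\rceil$.

**Algorithm 1.** *Input:* a tensor $\mathcal X$, a rank $r$, a sample size $s$, a grid size $m$, and a trimming fraction $\alpha\in(0,1)$.

1. For each mode $k$, in parallel, sample $s$ fibers and compute a factor $U_k$ satisfying (2.1). Draw a list $\xi_k$ of $m$ independent uniform indices from $[n_k]$, and set $V_k=U_k(\xi_k,:)$.
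2. Unfold $\mathcal X(\xi_1,\dots,\xi_d)$ into an $m^h\times m^{d-h}$ matrix $Z$ whose rows are indexed by the first $h$ modes. With the matching ordering, set $K_1=V_1\otimes\cdots\otimes V_h$ and $K_2=V_{h+1}\otimes\cdots\otimes V_d$.
3. Compute the squared distance $\rho_i$ of row $i$ of $Z$ from $\operatorname{Range}(K_2)$, and the squared distance $\rho'_j$ of column $j$ from $\operatorname{Range}(K_1)$.
4. Discard the $\lfloor\alpha m^h\rfloor$ rows and the $\lfloor\alpha m^{d-h}\rfloor$ columns with the largest residuals. Let $I$ and $J$ index the remaining rows and columns.
5. Return $\widehat{\mathcal X}=(U_1,\dots,U_d)\mathcal S$, where the unfolding of $\mathcal S$ is
$$
K_1(I,:)^\dagger\,Z(I,J)\,\bigl(K_2(J,:)^\dagger\bigr)^T. \tag{3.1}
$$

The algorithm reads at most $s\sum_kn_k+m^d$ entries, and all their positions are chosen in advance.

### 3.2. Error bounds

We first study one mode at a time, using the leave-one-out bound on leverage scores from [4].

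**Lemma 3.1.** *For each mode $k$ there is a set of* bad *fibers, depending on the sample, whose expected fraction is at most $2r/s$ and which has the following property. If $\mathcal R_k$ is the tensor $\mathcal X\times_k(I-U_kU_k^T)$ with its bad mode-$k$ fibers set to zero, then*
$$
\mathbb E\|\mathcal R_k\|_F^2\le18\kappa r\,\|\mathcal X-\mathcal X^\star\|_F^2.
$$

*Proof.* Write each mode-$k$ fiber as $y=x+e$, where $x$ is the corresponding fiber of $\mathcal X^\star$. Let $A$ collect the fibers of $\mathcal X^\star$ at the sampled positions, so that $\operatorname{rank}A\le r$. Set
$$
\tau=\min\{\|c\|_2^2:Ac=x\},
$$
with $\tau=\infty$ if $x\notin\operatorname{Range}(A)$. Call the fiber bad if $\tau>1$.

Draw the position of $y$ uniformly and independently of everything else. Append it to the list of sampled positions, unless sampling is without replacement and it is already present. Call the resulting list $\mathcal L$. Let $\ell$ be the leverage score of $x$ among the fibers of $\mathcal X^\star$ indexed by $\mathcal L$. If the position was appended, then $\ell=\tau/(1+\tau)$, read as $1$ when $\tau=\infty$. Otherwise $\ell=\tau$. In both cases $\min\{\tau,1\}\le2\ell$.

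Given the unordered list, the position of $y$ is uniform in it, and the leverage scores sum to at most $r$. Therefore
$$
\mathbb E\,\ell\le\frac rs,\qquad
\mathbb E\Bigl[\ell\sum_{j\in\mathcal L}\|e_j\|^2\Bigr]
\le r\,\mathbb E\Bigl[\frac1{|\mathcal L|}\sum_{j\in\mathcal L}\|e_j\|^2\Bigr]
=r\,\mathbb E\|e\|^2. \tag{3.2}
$$
The first inequality bounds the expected fraction of bad fibers by $2r/s$.

Put $Q=I-U_kU_k^T$. Conditionally on the sample, (2.1) gives
$$
\mathbb E\|QA\|_F^2\le2\,\mathbb E\|QY_k\|_F^2+2\|Y_k-A\|_F^2\le4\kappa\sum_{j\in\mathcal L}\|e_j\|^2.
$$
A fiber that is not bad satisfies $\|Qy\|^2\le4\ell\|QA\|_F^2+2\|e\|^2$. By (3.2),
$$
\mathbb E\bigl[\|Qy\|^2\mathbf 1_{\tau\le1}\bigr]\le(16\kappa r+2)\,\mathbb E\|e\|^2.
$$
Multiplying by the number of mode-$k$ fibers completes the proof. ∎

We now combine the modes. Call a row of $Z$ *clean* if none of its entries lies on a bad mode-$k$ fiber with $k>h$. Call a column *clean* if none of its entries lies on a bad mode-$k$ fiber with $k\le h$. The grid as a whole may meet many bad fibers. We need only most rows and columns to be clean, which is why the exponent is $h$ rather than $d$.

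**Lemma 3.2.** *Run steps 1–3 of Algorithm 1 with grid size $M$.*

1. *For any sets $I,J$, the tensor with core (3.1) has squared error on $I\times J$ at most $\sum_{i\in I}\rho_i+\sum_{j\in J}\rho'_j$.*
2. *The expected fraction of rows that are not clean, plus the expected fraction of columns that are not clean, is at most $2drM^{h-1}/s$.*
3. *The expected sum of the residuals of all clean rows and columns is at most $18\kappa dr\sigma^2M^d$.*

*Proof.* On $I\times J$, the fit projects the columns of $Z(I,J)$ onto $\operatorname{Range}(K_1(I,:))$ and its rows onto $\operatorname{Range}(K_2(J,:))$. Restricting the coordinates of a vector and of a subspace cannot increase their distance. Part 1 therefore follows from (2.2) for matrices. If $I$ or $J$ is empty, we take the zero core.

A row meets $M^{d-h-1}$ fibers of each mode $k>h$, counted with multiplicity. A column meets $M^{h-1}$ fibers of each mode $k\le h$. Each of these fibers is uniformly distributed and independent of the bad sets. Lemma 3.1 and a union bound give part 2.

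View a clean row as a tensor of order $d-h$. The distance of each of its mode-$k$ fibers from $\operatorname{Range}(V_k)$ is at most the norm of the corresponding entries of $\mathcal R_k$. By (2.2), its residual is at most the sum of the squared entries of $\mathcal R_{h+1},\dots,\mathcal R_d$ on that row. The same argument applies to clean columns and $\mathcal R_1,\dots,\mathcal R_h$. Every grid entry is uniform and independent of the $\mathcal R_k$, so Lemma 3.1 gives part 3. ∎

It remains to show that a fit on most of the grid is also a fit on most of the tensor.

**Theorem 3.3.** *There is an absolute constant $C_0$ with the following property. Let $\mathcal X$ be any tensor and let $\varepsilon\in(0,1)$. Run Algorithm 1 with*
$$
\alpha=\varepsilon/8,\qquad m=\lceil C_0d^2r/\varepsilon^2\rceil,\qquad s\ge(2m)^{\lceil d/2\rceil}.
$$
*Then, outside a set of entries whose expected fraction is at most $\varepsilon$,*
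$$
|\mathcal X(\mathbf i)-\widehat{\mathcal X}(\mathbf i)|\le45\sqrt{\frac{\kappa dr}{\varepsilon}}\;\frac{\|\mathcal X-\mathcal X^\star\|_F}{\sqrt N}. \tag{3.3}
$$

*Proof.* Extend every list $\xi_k$ by $m$ further independent indices. The first halves of the lists form the training grid used by the algorithm. The second halves form a test grid, and the full lists form a double grid. For a tensor $\mathcal D$ and $t>0$, let $p_1(\mathcal D,t)$ and $p_2(\mathcal D,t)$ be the fractions of training and test entries at which $|\mathcal D|>t$. Put
$$
u=\frac{2dr(2m)^{h-1}}s\le\frac{dr}m,\qquad\nu=18\kappa dr\sigma^2.
$$

*A comparison tensor.* Let $\mathcal X^+$ be the fit (3.1) on the clean rows and columns of the double grid. By Lemma 3.2 and Markov's inequality, the expected fraction of the double grid on which $|\mathcal X-\mathcal X^+|>t$ is at most $u+\nu/t^2$. Permuting the indices within a list does not change $\mathcal X^+$. All positions of the double grid thus have the same probability of a large error, and
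$$
\mathbb E\,p_j(\mathcal X-\mathcal X^+,t)\le u+\nu/t^2,\qquad j=1,2. \tag{3.4}
$$

*The computed tensor on the training grid.* Except with probability $u/\alpha$, at most a fraction $\alpha$ of the training rows and a fraction $\alpha$ of the training columns fail to be clean. In that case the retained residuals sum to at most the residuals of the clean rows and columns, because the algorithm discards the largest ones. Lemma 3.2 gives
$$
\mathbb E\,p_1(\mathcal X-\widehat{\mathcal X},t)\le u/\alpha+2\alpha+\nu/t^2. \tag{3.5}
$$

*Passing to the test grid.* For $f\in\operatorname{Range}(U_k)$, consider the frequency of the event $|f|>2t$ in each half of $\xi_k$. Let $\Delta_k$ be the supremum over $f$ of the absolute difference of these two frequencies. By (2.3), applied conditionally on $U_k$, we have $\mathbb E\Delta_k\le C_1\sqrt{r/m}$ with $C_1$ absolute.

Every mode-$k$ fiber of $\mathcal D=\mathcal X^+-\widehat{\mathcal X}$ lies in $\operatorname{Range}(U_k)$. Replacing the training indices by the test indices one mode at a time gives
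$$
p_2(\mathcal D,2t)\le p_1(\mathcal D,2t)+\sum_k\Delta_k.
$$
By the triangle inequality,
$$
p_2(\mathcal X-\widehat{\mathcal X},3t)\le p_2(\mathcal X-\mathcal X^+,t)+p_1(\mathcal X-\mathcal X^+,t)+p_1(\mathcal X-\widehat{\mathcal X},t)+\sum_k\Delta_k.
$$
Using (3.4) and (3.5), we obtain
$$
\mathbb E\,p_2(\mathcal X-\widehat{\mathcal X},3t)\le2u+\frac u\alpha+2\alpha+C_1d\sqrt{\frac rm}+\frac{3\nu}{t^2}.
$$
The test grid is independent of $\widehat{\mathcal X}$. The left side is therefore the expected fraction of all entries whose error exceeds $3t$.

For $C_0$ large enough, the first four terms on the right sum to at most $3\varepsilon/4$. If $\nu>0$, the choice $t^2=12\nu/\varepsilon$ gives (3.3). If $\nu=0$, let $t$ decrease to zero. ∎

Outside the exceptional set, the Frobenius error is at most $45\sqrt{\kappa dr/\varepsilon}\,\|\mathcal X-\mathcal X^\star\|_F$. With $\kappa=1+r/(p-1)$ and fixed $\varepsilon$, this is the order of the constant in [8, section 3.2]. For a tensor of multilinear rank at most $(r,\dots,r)$, inequality (3.3) means exact recovery of the entry. Hence
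$$
s^\star(d,r,\varepsilon)\le\bigl(2\lceil C_0d^2r/\varepsilon^2\rceil\bigr)^{\lceil d/2\rceil},
$$
which proves the upper bounds in (1.1) and (1.2).

## 4. Lower bounds on the number of fibers

We construct low-rank tensors in which rare fibers carry directions that are needed to represent typical entries.

### 4.1. Amplifying the error

The next lemma turns a small fraction of wrong entries into a fraction close to one, without increasing the rank.

**Lemma 4.1.** *Let $\mathcal X\in\mathbb R^{n\times\cdots\times n}$ have order $d$, let $\eta,\gamma\in(0,1)$, and set $t=\lceil\eta^{-1}\log(2/\gamma)\rceil$. There is a tensor $\mathcal Z$ of multilinear rank at most $(n,\dots,n)$, with arbitrarily large mode sizes, that has the following properties.*

1. *Each mode-$k$ fiber of $\mathcal Z$ is associated with a list of $t^{d-1}$ mode-$k$ fibers of $\mathcal X$, called its constituents. Each constituent of a uniformly random fiber is uniformly distributed.*
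2. *Select any fibers of $\mathcal Z$, and let $S_k$ be the span of those of mode $k$. Suppose their constituents lie in subspaces $C_k$ with $\delta(\mathcal X,\bigotimes_kC_k)\ge\eta$. Then $\delta(\mathcal Z,\bigotimes_kS_k)\ge1-\gamma$.*

*Proof.* Choose an integer $M\ge2d/\gamma$. Let $L$ have one row $\sum_{j=1}^tc_je_{i_j}^T$ for each $(i,c)\in[n]^t\times[M]^t$, and put $\mathcal Z=(L,\dots,L)\mathcal X$. For any tensor $\mathcal E$, the entry of $(L,\dots,L)\mathcal E$ at $((i^k,c^k))_{k=1}^d$ is
$$
\sum_{j_1,\dots,j_d=1}^t\mathcal E(i^1_{j_1},\dots,i^d_{j_d})\,c^1_{j_1}\cdots c^d_{j_d}. \tag{4.1}
$$
Thus each fiber of $\mathcal Z$ is $L$ times a combination of $t^{d-1}$ fibers of $\mathcal X$. These are its constituents, and part 1 follows.

In part 2, every element of $\bigotimes_kS_k$ equals $(L,\dots,L)\mathcal G$ for some $\mathcal G\in\bigotimes_kC_k$. Apply (4.1) to $\mathcal E=\mathcal X-\mathcal G$ at a uniformly random position. The coefficients with $j_1=\dots=j_d$ are $t$ independent uniform entries of $\mathcal E$. They all vanish with probability at most $(1-\eta)^t\le\gamma/2$. Otherwise (4.1) is a nonzero multilinear form in $c^1,\dots,c^d$, which vanishes with probability at most $d/M\le\gamma/2$. ∎

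### 4.2. Tensors of order three

Fix integers $b\ge2$ and $D\ge1$, and put
$$
q=4D,\qquad\Gamma=[q]^b,\qquad n=q^b,\qquad\theta=4^{-b},
$$
so that $\theta n=D^b$. We assume $bq\le\theta n/4$.

A *line* is a subset of $\Gamma$ obtained by letting one coordinate vary. There are $bq^{b-1}$ lines. Two points are *collinear* if some line contains both; in particular, each point is collinear with itself. We index all three modes by $\Gamma$, identify vectors with functions on $\Gamma$, and regard tensors as trilinear forms. The all-ones vector is $\mathbf 1$.

Let $\mathcal P\subset\mathbb R^\Gamma$ be the space of polynomials of degree at most $D$ in each variable. Choose $\omega\in\mathbb R^b$ with coordinates algebraically independent over $\mathbb Q$, and set
$$
\mathcal P_0=\{f\in\mathcal P:f(\omega)=0\}.
$$
Then $\dim\mathcal P_0\ge\theta n$. Let $w(x)=\prod_iw_i(x_i)$, where the Lagrange weights $w_i$ satisfy $\sum_{a=1}^qw_i(a)g(a)=g(\omega_i)$ for all univariate polynomials $g$ of degree less than $q$. In particular, $w\in\mathcal P_0^\perp$ and the entries of $w$ sum to one.

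**Lemma 4.2.** *A vector $v\in\mathcal P_0^\perp$ whose entries have nonzero sum has more than $\theta n$ nonzero entries.*

*Proof.* Suppose $v$ has at most $\theta n<\dim\mathcal P$ nonzero entries. Some nonzero $f\in\mathcal P$ with rational coefficients vanishes on its support. By the choice of $\omega$, we have $f(\omega)\ne0$, and we rescale to $f(\omega)=1$. Then $\mathbf 1-f\in\mathcal P_0$, so $\langle v,\mathbf 1\rangle=\langle v,\mathbf 1-f\rangle+\langle v,f\rangle=0$. ∎

Call a set of collinear pairs *thin* if, for every line $\lambda$, it has at most $\theta q/(2b)$ elements in $\lambda\times\lambda$. A thin set has at most $\theta n/2$ elements.

**Lemma 4.3.** *There is a tensor $\mathcal X\in\mathbb R^{\Gamma\times\Gamma\times\Gamma}$ with the following properties.*

1. *Every mode-3 fiber lies in $\mathcal P^\perp$.*
2. *The fibers $\mathcal X(\cdot,e_y,e_z)$ and $\mathcal X(e_y,\cdot,e_z)$ lie in $\mathcal P_0^\perp$ unless $y$ and $z$ are collinear.*
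3. *For every $z$, we have $\mathcal X(\mathbf 1,\cdot,e_z)-w(z)e_z\in\mathcal P_0^\perp$.*
4. *Let $k\in\{1,2\}$, and let $C$ be spanned by $\mathcal P_0^\perp$ and the mode-$k$ fibers at a thin set of pairs. Every vector in $C$ with nonzero sum has more than $\theta n/2$ nonzero entries.*

*Proof.* Let $\Pi$ be a projector from $\mathbb R^\Gamma$ onto $\mathcal P_0$ with $\Pi\mathbf 1=0$. For $g=\Pi f$, define
$$
(\Pi_if)(x)=g(x_1,\dots,x_i,\omega_{i+1},\dots,\omega_b)-g(x_1,\dots,x_{i-1},\omega_i,\dots,\omega_b).
$$
Then $\Pi=\sum_i\Pi_i$, and the polynomial $\Pi_if\in\mathcal P$ vanishes when $x_i=\omega_i$. Let $\pi_i$ act separately on each line in direction $i$, projecting onto the univariate polynomials of degree at most $D$. It fixes $\mathcal P$. Put
$$
T(f_1,f_2,f_3)=\sum_{x\in\Gamma}w(x)f_1(x)f_2(x)f_3(x),
$$
and define
$$
\mathcal X_0(f_1,f_2,f_3)=\sum_{i=1}^b\Bigl[T(\Pi_if_1,\pi_if_2,f_3)+T(\pi_if_1,\Pi_if_2,f_3)\Bigr]-T(\Pi f_1,\Pi f_2,f_3). \tag{4.2}
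$$

Suppose $f_3\in\mathcal P$. On each line in direction $i$, the product $(\Pi_if_1)(\pi_if_2)f_3$ is a polynomial of degree at most $3D<q$ that vanishes at $\omega_i$. Its weighted sum over the line is zero. The same holds for the second term in the brackets. The last term of (4.2) is the value of $(\Pi f_1)(\Pi f_2)f_3$ at $\omega$, which is also zero. This proves part 1 for $\mathcal X_0$.

If $f_1\in\mathcal P_0$, the second terms in the brackets cancel the last term, leaving
$$
\mathcal X_0(f_1,e_y,e_z)=w(z)\sum_i(\Pi_if_1)(z)\,(\pi_ie_y)(z).
$$
This vanishes unless $y$ and $z$ are collinear. Symmetry gives part 2 for $\mathcal X_0$. Moreover, $\mathcal X_0(\mathbf 1,f_2,e_z)=w(z)(\Pi f_2)(z)$, which gives part 3.

To obtain part 4, we add a random perturbation. For each line $\lambda$, let $H_\lambda\subset\mathcal P^\perp$ consist of the vectors supported on $\lambda$ and orthogonal to the univariate polynomials of degree at most $D$. Any $q-D-1$ entries of such a vector on $\lambda$ can be prescribed, since the other $D+1$ entries can restore orthogonality. Take independent standard Gaussian elements
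$$
\mathcal J_\lambda\in\mathbb R^\Gamma\otimes H_\lambda\otimes H_\lambda,\qquad
\mathcal J'_\lambda\in H_\lambda\otimes\mathbb R^\Gamma\otimes H_\lambda,
$$
and set $\mathcal X=\mathcal X_0+\sum_\lambda(\mathcal J_\lambda+\mathcal J'_\lambda)$. The form $\mathcal J_\lambda$ vanishes if its second or third argument is in $\mathcal P$, and its nonzero mode-1 fibers occur only at collinear pairs. The symmetric statements hold for $\mathcal J'_\lambda$. Hence parts 1–3 remain true.

Fix a thin set and one of its pairs $(y,z)\in\lambda\times\lambda$. Since $\theta q/(2b)\le q-D-1$, there are $v,v'\in H_\lambda$ such that $v\otimes v'$ equals one at $(y,z)$ and zero at all other pairs of the set. The linear map from $(\mathcal J_\lambda)_\lambda$ to the mode-1 fibers at these pairs is therefore onto. Conditionally on $(\mathcal J'_\lambda)_\lambda$, the corresponding fibers of $\mathcal X$ have a joint density.

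For $S\subset\Gamma$ with $|S|\le\theta n/2$, the space $\mathcal P_0^\perp+\mathbb R^S$ has codimension at least $\theta n/2$. There are at most $\theta n/2$ fibers under consideration, so almost surely they are linearly independent modulo this space. Every vector of $C$ supported on $S$ then belongs to $\mathcal P_0^\perp$, and it has zero sum by Lemma 4.2.

The same argument applies in mode 2. There are finitely many thin sets and finitely many sets $S$, so almost every perturbation satisfies part 4. ∎

By parts 1 and 2, all but a fraction $bq/n$ of the fibers lie in three fixed subspaces. The next lemma shows that these subspaces cannot represent $\mathcal X$, even after many exceptional fibers have been added to them.

**Lemma 4.4.** *For $k=1,2$, let $C_k$ be spanned by $\mathcal P_0^\perp$ and the mode-$k$ fibers of $\mathcal X$ at a thin set. Then*
$$
\delta(\mathcal X,C_1\otimes C_2\otimes\mathcal P^\perp)\ge\theta^3/8.
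$$

*Proof.* Let $\mathcal G\in C_1\otimes C_2\otimes\mathcal P^\perp$ and $\mathcal E=\mathcal X-\mathcal G$. By Lemma 4.3(1), $\mathcal E(\mathbf 1,\mathbf 1,\cdot)\in\mathcal P^\perp$. Hence $w-\mathcal E(\mathbf 1,\mathbf 1,\cdot)$ lies in $\mathcal P_0^\perp$ and has sum one. By Lemma 4.2, it is nonzero at more than $\theta n$ points $z$.

For each such $z$, the vector $\mathcal E(\mathbf 1,\cdot,e_z)-w(z)e_z$ has nonzero sum, and it lies in $C_2$ by Lemma 4.3(3). By Lemma 4.3(4), it is nonzero at more than $\theta n/2$ points $y$. At least $\theta n/2-bq\ge\theta n/4$ of them are not collinear with $z$.

For each such pair, the fiber $\mathcal E(\cdot,e_y,e_z)$ has nonzero sum, and it lies in $C_1$ by Lemma 4.3(2). It therefore has more than $\theta n/2$ nonzero entries. Multiplying the three counts proves the claim. ∎

**Theorem 4.5.** *There is an absolute constant $C$ with the following property. For every $d\ge3$, $\gamma\in(0,1)$ and $r\ge r_0(\gamma)$, there is an order-$d$ tensor of multilinear rank at most $(r,\dots,r)$ such that, if*
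$$
s\le r^2e^{-C\sqrt{\log r}},
$$
*then with probability at least $1-\gamma$ no element of $\bigotimes_k\operatorname{Range}(Y_k)$ agrees with it on more than a fraction $\gamma$ of the entries.*

*Proof.* It suffices to treat $d=3$, since we can append modes of size one. Put $b=\lfloor\sqrt{\log_2r}/4\rfloor$, and let $q$ be the largest multiple of four not exceeding $r^{1/b}$. For large $r$,
$$
2^{16b}\le q\le e^{O(\sqrt{\log r})},\qquad r/2\le n\le r,\qquad bq\le\theta n/4.
$$
Apply Lemma 4.1 to the tensor of Lemma 4.3, with $\eta=\theta^3/8$. Then $t=O_\gamma(2^{6b})$. For $r\ge r_0(\gamma)$ we consequently have
$$
bt^2\le\frac{\theta q}{2b},\qquad\frac{2b}q\le\gamma.
$$

Suppose $s\le n^2/(t^2q^3)$, and fix a mode $k\in\{1,2\}$ and a line $\lambda$. A sampled fiber has a constituent in $\lambda\times\lambda$ with probability at most $t^2q^2/n^2$. With or without replacement, the probability that $b$ or more sampled fibers do so is at most
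$$
\bigl(st^2q^2/n^2\bigr)^b\le q^{-b}.
$$
A union bound over the two modes and all lines shows that, with probability at least $1-2b/q$, each $\lambda\times\lambda$ contains fewer than $bt^2$ constituents in each mode. The collinear constituents then form thin sets. Lemmas 4.4 and 4.1 give the conclusion.

Finally, $t^2\le q$ implies $n^2/(t^2q^3)\ge r^2/(4q^4)\ge r^2e^{-C\sqrt{\log r}}$ for an absolute $C$. ∎

Choosing $\gamma$ with $(1-\gamma)^2>\varepsilon$ completes the proof of (1.1).

### 4.3. Tensors of higher order

A different construction shows that the exponent grows linearly with the order. Fix $d\ge3$ and $D\ge1$, and now put
$$
q=6D,\qquad a=\lfloor(d-1)/2\rfloor,\qquad\beta=a(d-1-a)=\lfloor(d-1)^2/4\rfloor.
$$

**Lemma 4.6.** *There are a tensor $\mathcal X$ with all mode sizes $2q^{d-1}$ and subspaces $C_k$ with the following properties.*

1. *At most a fraction $q^{-\beta}$ of the mode-$k$ fibers lie outside $C_k$.*
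2. *If each $C'_k$ is spanned by $C_k$ and fewer than $D^{d-1}$ further mode-$k$ fibers, then $\delta(\mathcal X,\bigotimes_kC'_k)\ge2^{-d}6^{-d(d-1)}$.*

*Proof.* Introduce a variable $x_{kl}$ for each ordered pair $k\ne l$, and write $x_k=(x_{kl})_{l\ne k}$. Choose real numbers $\tau_{kl}$, $k<l$, that are algebraically independent over $\mathbb Q$. For $k<l$, define the node sets
$$
T_{kl}^0=T_{lk}^1=\tau_{kl}+[q],\qquad T_{kl}^1=T_{lk}^0=[q].
$$
Index mode $k$ by the disjoint union of the two grids $\Gamma_k^j=\prod_{l\ne k}T_{kl}^j$, $j=0,1$.

Let $\mathcal P_k$ be the space of polynomials in $x_k$ of degree less than $q$ in each variable. Every linear functional on $\mathcal P_k$ is represented by unique quadrature weights on each of the two grids. Let $C_k$ consist of the pairs of weight vectors that represent the same functional.

For $k<l$, let $W_{kl}$ be the monic polynomial whose roots are the $2q$ points of $T_{kl}^0\cup T_{kl}^1$. For $f(x_{kl},x_{lk})$ of degree less than $q$ in each variable, set
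$$
\Lambda_{kl}(f)=\sum_{u\in T_{kl}^0}\frac{f(u,u)}{W'_{kl}(u)}=-\sum_{u\in T_{kl}^1}\frac{f(u,u)}{W'_{kl}(u)}. \tag{4.3}
$$
The two sums agree because a divided difference on $2q$ nodes annihilates polynomials of degree at most $2q-2$. The product $\Lambda=\bigotimes_{k<l}\Lambda_{kl}$ is a functional on $\bigotimes_k\mathcal P_k$.

The index set splits into blocks $\prod_k\Gamma_k^{j_k}$, with $j\in\{0,1\}^d$. On a block with $\sum_kj_k\le a$, let the entries of $\mathcal X$ be the quadrature weights of $\Lambda$. On all other blocks, let them be zero.

*Part 1.* Consider the mode-$k$ fiber at points $z_l\in\Gamma_l^{j_l}$, $l\ne k$. Inserting the Lagrange basis polynomials of these points into $\Lambda$ leaves a functional on $\mathcal P_k$. By (4.3), it is a multiple of evaluation at the point $(z_{lk})_{l\ne k}$, which we call the *node* of the fiber.

If $\sum_{l\ne k}j_l<a$, the fiber contains the weights of this functional on both grids, so it lies in $C_k$. If the sum exceeds $a$, the fiber is zero. If the sum equals $a$, the fiber contains the weights on $\Gamma_k^0$ and is zero on $\Gamma_k^1$.

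In the last case, there are $\beta$ unordered pairs $\{l,l'\}\subset[d]\setminus\{k\}$ with $j_l\ne j_{l'}$. For each of them, $z_{ll'}$ and $z_{l'l}$ range over the same node set. By (4.3), the functional vanishes unless $z_{ll'}=z_{l'l}$ for all these pairs. This happens with probability $q^{-\beta}$.

*Part 2.* We may assume that the added fibers lie outside $C_k$. Suppose that $\mathcal G\in\bigotimes_kC'_k$ differs from $\mathcal X$ in fewer than $D^{d(d-1)}$ entries. Let $A_0$ and $A_1$ be the sets of these entries in the blocks $(0,\dots,0)$ and $(1,\dots,1)$. We call the substitution $x_{kl}=x_{lk}=u_{kl}$, for all $k<l$, restriction to the diagonal.

Subtracting $\tau_{kl}$ from $x_{kl}$, for $k<l$, maps $A_0$ to a set of integer points. By counting dimensions, a nonzero rational polynomial $p_0$ of degree less than $D$ in each variable vanishes on this set. Translating back gives a polynomial $\phi_0$ vanishing on $A_0$. Its restriction to the diagonal is $p_0(u-\tau,u)$. This is not the zero polynomial in $u$, because otherwise the algebraic independence of $\tau$ would force $p_0=0$. Shifting the variables $x_{lk}$ instead gives a polynomial $\phi_1$ with the same properties for $A_1$.

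For each $k$, choose a nonzero polynomial $g_k(x_k)$, of degree less than $D$ in each variable, that vanishes at the nodes of the added mode-$k$ fibers. Its restriction to the diagonal is nonzero, since its variables remain distinct.

The product $H=\phi_0\phi_1\prod_kg_k$ has degree at most $3(D-1)$ in each variable. Its restriction to the diagonal is nonzero and has degree less than $q$ in each $u_{kl}$. This restriction is therefore nonzero at some point $v\in\prod_{k<l}T_{kl}^0$.

For each $k<l$, multiply $H$ by one linear factor vanishing at each point of $T_{kl}^0\setminus\{v_{kl}\}$. Write $3D$ of these factors in $x_{kl}$ and the remaining $3D-1$ in $x_{lk}$. The resulting polynomial $\phi$ belongs to $\bigotimes_k\mathcal P_k$. Using the first sum in (4.3) for every pair, only the term at $v$ survives, so $\Lambda(\phi)\ne0$.

Now define a linear functional on tensors by
$$
\Phi(\mathcal Z)=\sum_{z\in\prod_k\Gamma_k^0}\mathcal Z(z)\phi(z)-\sum_{z\in\prod_k\Gamma_k^1}\mathcal Z(z)\phi(z).
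$$
By construction, $\Phi(\mathcal X)=\Lambda(\phi)\ne0$. Since $\phi$ vanishes on $A_0\cup A_1$, we also have $\Phi(\mathcal X-\mathcal G)=0$.

On the other hand, $\mathcal G$ is a combination of products $v_1\otimes\cdots\otimes v_d$ in which each $v_k$ lies in $C_k$ or is an added fiber. If all $v_k$ lie in $C_k$, the two sums in $\Phi$ coincide. If some $v_k$ is an added fiber, the second sum vanishes because $v_k$ is zero on $\Gamma_k^1$. The first sum vanishes because it evaluates $x_k$ at a zero of $g_k$. Thus $\Phi(\mathcal G)=0$, a contradiction.

Dividing $D^{d(d-1)}$ by the total number $(2q^{d-1})^d$ of entries proves part 2. ∎

**Theorem 4.7.** *For every $d\ge3$ and $\gamma\in(0,1)$ there is $c>0$ such that, for all sufficiently large $r$, the conclusion of Theorem 4.5 holds for some tensor of multilinear rank at most $(r,\dots,r)$ and all*
$$
s\le c\,r^{a_d},\qquad a_d=1+\frac{\lfloor(d-1)^2/4\rfloor}{d-1}\ge\frac{d+2}4.
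$$

*Proof.* Take the largest $D$ with $2(6D)^{d-1}\le r$. Apply Lemma 4.1 to the tensor of Lemma 4.6, with $\eta=2^{-d}6^{-d(d-1)}$. The parameter $t$ depends only on $d$ and $\gamma$.

Over all modes, the expected number of sampled constituents outside the spaces $C_k$ is at most $dst^{d-1}q^{-\beta}$. By Markov's inequality, there are fewer than $D^{d-1}$ of them with probability at least $1-\gamma$, provided that
$$
s\le\frac{\gamma D^{d-1}q^\beta}{d\,t^{d-1}}.
$$
The right side is at least $c\,r^{1+\beta/(d-1)}$. Lemmas 4.6 and 4.1 complete the proof. ∎

This proves the lower bound in (1.2). Both lower bounds apply to every method whose factors are linear combinations of the uniformly sampled fibers, even if it reads the whole tensor to compute the core. Since the examples have $\sigma=0$, no increase of the constant in (3.3) avoids them.

## 5. Conclusions

Uniform fiber sampling retains a quasi-optimality guarantee on most entries of every tensor, provided the core is fitted after trimming. The price of dropping incoherence is a sample size that is polynomial in the rank and independent of the mode sizes. For orders three and four, the optimal exponent is two, compared with the linear sample size that suffices for matrices.

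For $d\ge5$ we have not determined the exponent. It lies between $\max\{2,a_d\}$ and $\lceil d/2\rceil$, which differ by less than a factor of two. We also do not know whether the factor $e^{-C\sqrt{\log r}}$ in (1.1) can be removed. The constants in Theorem 3.3 have not been optimized, and the practical performance of the trimmed core remains to be tested.

## References

[1] E. Ben-Sasson and M. Sudan, *Robust locally testable codes and products of codes*, Random Structures Algorithms, 28 (2006).

[2] H. Cai, K. Hamm, L. Huang, and D. Needell, *Mode-wise tensor decompositions: multi-dimensional generalizations of CUR decompositions*, J. Mach. Learn. Res., 22 (2021).

[3] A. Chiesa, P. Manohar, and I. Shinkar, *On axis-parallel tests for tensor product codes*, Theory Comput., 16 (2020), article 5.

[4] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, *Uniform sampling for matrix approximation*, ITCS, 2015.

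[5] L. De Lathauwer, B. De Moor, and J. Vandewalle, *A multilinear singular value decomposition*, SIAM J. Matrix Anal. Appl., 21 (2000).

[6] N. Halko, P.-G. Martinsson, and J. A. Tropp, *Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions*, SIAM Rev., 53 (2011).

[7] D. Hayes, J.-M. Qiu, and T. Shi, *An efficient projection enhanced interpolation based tensor train decomposition*, arXiv:2602.07653, 2026.

[8] M. Iannacito, S. Portaro, D. Palitta, C. Arlandini, and D. Brandoni, *A practical mode-parallel implementation of the (H-)Tucker decomposition via randomization*, arXiv:2603.21379, 2026.

[9] G. Kalachev, *High-dimensional expansion of product codes is stronger than robust and agreement testability*, arXiv:2308.02889, 2023.

[10] J. A. Kelner, J. Li, A. Liu, A. Sidford, and K. Tian, *Matrix completion in almost-verification time*, FOCS, 2023.

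[11] A. Krishnamurthy and A. Singh, *Low-rank matrix and tensor completion via adaptive sampling*, NIPS, 2013.

[12] C. Mu, B. Huang, J. Wright, and D. Goldfarb, *Square deal: lower bounds and improved relaxations for tensor recovery*, ICML, 2014.

[13] A. Polishchuk and D. A. Spielman, *Nearly-linear size holographic proofs*, STOC, 1994.

[14] P. Valiant, *The tensor product of two codes is not necessarily robustly testable*, APPROX-RANDOM, 2005.

[15] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[16] M. Viderman, *A combination of testability and decodability by tensor products*, Random Structures Algorithms, 46 (2015).

[17] R. Minster, A. K. Saibaba, and M. E. Kilmer, *Randomized algorithms for low-rank tensor decompositions in the Tucker format*, SIAM J. Math. Data Sci., 2 (2020). Result numbers refer to arXiv:1905.07311.
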